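# ON THE DIMENSION OF THE CRITIC IN ACTOR-CRITIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many features a linear critic needs in order to span the score functions of the actor and remain well conditioned as the actor moves. A neural network actor with $d$ inputs and $h$ hidden units has $h(d+1)$ parameters. We show that, on a large generic state space, its critic needs exactly $\binom{d+2h-1}{d}$ features. We construct such features, and we find the order of the smallest gradient bias achievable with fewer. We also show that the conditioning requirement cannot be dropped from the convergence theorem of Konda and Tsitsiklis, and we obtain the exact number of features for Gaussian mixture policies.

**1. Introduction.** Actor-critic methods are meant for decision problems whose value functions are too large to be stored. Their theory rests on a discovery of Konda and Tsitsiklis [10] and of Sutton, McAllester, Singh, and Mansour [14]. For an actor with $n$ parameters, the gradient of the average cost depends on the value function only through its inner products with $n$ score functions. This suggests that the critic can be about as small as the actor. However, the convergence theorem of [10] places two demands on the features of the critic:

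(a) *Compatibility.* At every value of the actor parameter, the span of the features contains the score functions. This makes the gradient estimate exact.

(b) *Regularity.* The features depend smoothly on the actor parameter and are uniformly linearly independent. This allows the critic to track a moving actor.

The score functions themselves satisfy (a), but they violate (b) wherever the Fisher information matrix is singular. Konda and Tsitsiklis anticipated this difficulty and suggested enlarging the set of features. Their theorem assumes that a family with both properties is given. Later analyses of compatible critics typically assume a nonsingular Fisher matrix, or add a regularizer and accept a bias [15]. The question of how large a family satisfying (a) and (b) has to be does not seem to have been asked.

In this paper, we answer this question for actors with one hidden layer and any nonpolynomial analytic activation. With $d$ inputs and $h$ hidden units, the smallest number of features is
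$$M=\binom{d+2h-1}{d}.$$
If there are fewer than $M$ states, nothing smaller than a lookup table will do. For $d=h=10$, the actor has $110$ parameters and $M=20{,}030{,}010$. The reason is that, when hidden units come together, the limiting span of the scores depends on their direction of approach. A regular critic has to contain all of these limits at once.

We then consider smaller critics, which must be biased. If their features have Lipschitz constant $L$, the least possible bias decays as a power of $L$. We determine the exponent for all but certain transitional numbers of features. Finally, we show that without (b), the algorithm of [10] can converge to a nonstationary point. These results concern linear critics whose features are functions of the current actor parameter. They do not bound the memory needed by other gradient estimators.

The singularities of the Fisher matrix of a neural network were described in [6], and their role in learning was studied in [7]. That merging units produce derivatives of the activation is also well known (see, e.g., [5]), and the order $2h-1$ is familiar from the moment theory of mixtures [11]. A different failure of (b), caused by nearly deterministic policies, is discussed in [8]. It plays no role here, since our policies stay uniformly randomized.

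Our features come from Kergin interpolation [9], in the form given by Micchelli and Milman [12]. The closest use of this tool that we know is by Ancona and Letendre [1], in work on zeros of Gaussian fields. They observe that spans of point evaluations do not extend continuously to colliding points, and they restore continuity by blowing up the configuration space. Here the parameter space is prescribed, and we find the least dimension that restores continuity.

The paper is organized as follows. Section 2 defines the critic dimension, and Section 3 states the results for neural network actors. In Sections 4 and 5, we construct the critic and prove that it is minimal. Section 6 treats smaller critics, and Section 7 analyzes the actor under an ill-conditioned critic. Section 8 deals with Gaussian mixtures on a continuous action space. The Appendix proves a result on patching subspaces that is needed in Section 6.

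**2. Markov decision processes and admissible critics.** Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces, with transition probabilities $p(y|x,u)$ and one-stage cost $c$. Let $\mu_\theta(u|x)$ be a family of randomized stationary policies, indexed by a compact box $\Theta\subset\mathbb R^n$. All boxes in this paper have nonempty interior.

ASSUMPTION 2.1. *The probabilities $\mu_\theta(u|x)$ are positive and smooth in $\theta$, and the state-action chain under each policy is irreducible and aperiodic.*

Let $P_\theta$ be the transition operator of this chain, $\eta_\theta$ its stationary distribution, and $\bar\alpha(\theta)$ its average cost. We write $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ for the inner product and norm of $\mathcal L^2(\eta_\theta)$, and $|\cdot|$ for Euclidean and operator norms. By compactness, $\|\cdot\|_\theta$ and $|\cdot|$ are equivalent, uniformly in $\theta$. The letter $C$ denotes a positive constant whose value may change from line to line.

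Let $Q_\theta$ be the unique solution of
$$Q=c-\bar\alpha(\theta)\underline 1+P_\theta Q,\qquad \langle Q,\underline 1\rangle_\theta=0 .$$
It is linear in $c$ and smooth in $\theta$. Every function $g$ with $\langle g,\underline 1\rangle_\theta=0$ arises in this way, because
$$c=g-P_\theta g\quad\Longrightarrow\quad Q_\theta=g. \tag{2.1}$$
The score is $\psi_\theta=\nabla\ln\mu_\theta$, and $\Psi_\theta$ is the span of its components. We have $\langle\psi_\theta,\underline1\rangle_\theta=0$ and $\nabla\bar\alpha(\theta)=\langle\psi_\theta,Q_\theta\rangle_\theta$ [10, Theorem 2.2].

A critic is specified by features $\phi_\theta:\mathbb X\times\mathbb U\to\mathbb R^m$. Let $\hat\phi_\theta=\phi_\theta-\langle\phi_\theta,\underline1\rangle_\theta\underline1$. Let $\Phi_\theta$ be the span of the components of $\hat\phi_\theta$, and let $\Pi_\theta$ be the orthogonal projection onto $\Phi_\theta$ in $\mathcal L^2(\eta_\theta)$.

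DEFINITION 2.2.

(a) *The features are* compatible *if $\Psi_\theta\subset\Phi_\theta$ for every $\theta\in\Theta$.*

(b) *They are* regular *if $\theta\mapsto\phi_\theta$ is differentiable with a bounded derivative, and there exists $\kappa>0$ such that $\|r\cdot\hat\phi_\theta\|_\theta\ge\kappa|r|$ for all $r$ and $\theta$.*

(c) *They are* admissible *if they are compatible and regular. The* critic dimension *$m^*$ is the smallest number of features in an admissible family.*

Assumptions 3.1 and 3.2 of [10] imply admissibility. Conversely, the features that we construct have zero mean at every state, and for such features admissibility gives those assumptions. The parameter set in [10] is $\mathbb R^n$. To match it, one composes with a diffeomorphism from $\mathbb R^n$ onto the interior of $\Theta$ that has bounded first and second derivatives. This does not change the spaces $\Psi_\theta$, and the diffeomorphism can be taken to be the identity on any given compact subset of the interior.

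The target of the critic is a solution $\bar r(\theta)$ of
$$\langle\hat\phi_\theta,\;Q_\theta-r\cdot\hat\phi_\theta\rangle_\theta=0. \tag{2.2}$$
For regular features, $\bar r(\theta)$ is the limit, as $\lambda\uparrow1$, of the TD($\lambda$) fixed points [10, proof of Lemma 6.1]. The corresponding gradient estimate is $\langle\psi_\theta,\Pi_\theta Q_\theta\rangle_\theta$.

**3. Critics for neural network actors.** Let $\mathbb X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ and $\mathbb U=\{0,1\}$, and consider the actor
$$\mu_\theta(1|x)=\frac1{1+e^{-f_\theta(x)}},\qquad f_\theta(x)=\sum_{i=1}^h a_i\,\sigma(w_i\cdot x).$$
Here $\theta=(a_1,\dots,a_h,w_1,\dots,w_h)$ and $n=h(d+1)$. Assumption 2.1 and the following assumption are in force through Section 7.

ASSUMPTION 3.1.

(a) *The function $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial.*

(b) *$\Theta=[-1,1]^h\times W^h$, where $W\subset\mathbb R^d$ is a compact box that does not contain the origin.*

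Part (a) covers the logistic, tanh, softplus, and GELU activations. Our lower bounds persist if the parameter set is enlarged or if bias terms are added, because any critic can be restricted to the present family.

For a function $g$ on $\mathbb X$, define
$$(T_\theta g)(x,u)=(u-\mu_\theta(1|x))\,g(x).$$
The map $T_\theta$ is injective and smooth in $\theta$. The function $T_\theta g$ has zero mean at every state, and $\psi_\theta=T_\theta\nabla f_\theta$.

Let $D_j=\binom{d+j}{d}$, so that $M=D_{2h-1}$. The phrase *for almost every state space* refers to Lebesgue measure on $(x_1,\dots,x_N)\in\mathbb R^{Nd}$. The exceptional set will not depend on $p$ or $c$.

THEOREM 3.2. (Critic dimension) *For almost every state space, the following hold.*

(a) *If $N\ge M+hd$, then $m^*=M$.*

(b) *For any $N$, we have $\min(N,M)\le m^*\le N$. In particular, $m^*=N$ if $N\le M$.*

(c) *Consider a compatible family of fewer than $\min(N,M)$ features that is continuous in $\theta$. Then, for every cost function outside a hyperplane, equation (2.2) has no solution $\bar r(\cdot)$ that is bounded on $\Theta$.*

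Part (c) shows that the lower bound does not depend on the particular form of regularity. Continuity of the features and boundedness of the target already force it.

A smaller regular critic must give up compatibility. Let $\mathcal C(m,L)$ be the set of regular families of at most $m$ features, normalized so that Definition 2.2(b) holds with $\kappa=1$, for which $|\phi_\theta-\phi_{\bar\theta}|\le L|\theta-\bar\theta|$. Define
$$\operatorname{bias}(m,L)=\inf_{\phi\in\mathcal C(m,L)}\ \sup_{\theta\in\Theta}\ \sup_{\max|c|\le1}\ \big|\nabla\bar\alpha(\theta)-\langle\psi_\theta,\Pi_\theta Q_\theta\rangle_\theta\big| .$$
For $1\le s\le 2h-2$, let
$$(s^*,q_s)=\begin{cases}\big(s,\ hD_s\big),& s<h,\\[2pt] \big(s+1,\ D_h+h\binom{hd+s}{s}\big),& s\ge h.\end{cases}$$

THEOREM 3.3. (Smaller critics) *Let $N\ge M+hd$, $1\le s\le2h-2$, and $q_s+n\le m<D_{s+1}$. For almost every state space, there exists $C$ such that, for all sufficiently large $L$,*
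$$C^{-1}L^{-s^*}\le\operatorname{bias}(m,L)\le C\,L^{-s^*}.$$

The constant depends on the actor and on the decision process. For fixed $h$, the number $q_s+n$ is of order $d^s$, whereas $D_{s+1}$ is of order $d^{s+1}$. Thus, for any noninteger $t\in(1,2h-1)$ and large $d$, the theorem applies to $m=\lfloor d^t\rfloor$. As $t$ increases, the exponent runs through
$$1,\ 2,\ \dots,\ h-1,\ h+1,\ \dots,\ 2h-1,$$
skipping the value $h$. At $m=M$, the bias becomes zero for large $L$.

One might instead keep compatibility and give up regularity, by taking $\phi_\theta=\psi_\theta$. Write $Y_k$ for the state-action pair at time $k$, the action in $Y_{k+1}$ being drawn from $\mu_{\theta_k}$. The algorithm of [10] with a TD($\lambda$) critic is then
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(Y_{k+1})-\alpha_k\big),\\
r_{k+1}&=r_k+\gamma_k\big(c(Y_k)-\alpha_k+r_k\cdot\psi_{\theta_k}(Y_{k+1})-r_k\cdot\psi_{\theta_k}(Y_k)\big)Z_k,\\
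Z_{k+1}&=\lambda Z_k+\psi_{\theta_k}(Y_{k+1}),\\
\theta_{k+1}&=\theta_k-\beta_k\Gamma(r_k)\,\big(r_k\cdot\psi_{\theta_k}(Y_{k+1})\big)\,\psi_{\theta_k}(Y_{k+1}).
\end{aligned}\tag{3.1}$$
The factor $\Gamma(r)$ is required to be of order $1/|r|$ for large $r$, and we take $\Gamma(r)=1/(1+|r|)$. The step-sizes are required to be deterministic, nonincreasing, nonsummable, and square summable, with some power of $\beta_k/\gamma_k$ summable. With admissible features, [10, Theorem 3.4] gives $\liminf_k|\nabla\bar\alpha(\theta_k)|<\epsilon$ almost surely, for any prescribed $\epsilon>0$, once $\lambda$ is close enough to $1$. This conclusion fails for (3.1).

THEOREM 3.4. (Regularity is needed) *Let $h=1$, $N\ge d+1$, and $p(y|x,u)=1/N$. For almost every state space and almost every $c$, there exists $\epsilon>0$ with the following property. For every $\lambda\in(0,1)$ and $\delta>0$, there are step-sizes meeting the above requirements, and an initial condition at which the critic is exact, such that*
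$$\mathbf P\big(\theta_k\text{ converges to an interior point of }\Theta\text{ at which }|\nabla\bar\alpha|\ge\epsilon\big)\ge1-\delta .$$

For $h=1$ we have $M=n$, and this failure can be repaired by rescaling the features. By Theorem 3.2, on a large generic state space, no change of basis restores regularity once $h\ge2$ and $d\ge2$.

**4. Construction of the critic.** We use the following standard facts about divided differences [2]. For $g$ analytic on $\mathbb R$, the divided difference $g[z_0,\dots,z_j]$ is the integral of $g^{(j)}(\sum_l t_lz_l)$ over the simplex $\{t_l\ge0,\ \sum_l t_l=1\}$, with the uniform measure of mass $1/j!$. It is therefore analytic in the nodes, and it equals $g^{(j)}(z)/j!$ when all nodes equal $z$. It is a linear combination of the derivatives of $g$ at the nodes, of orders less than their multiplicities. Newton's formula states that
$$g(z)=\sum_{j=0}^J g[z_0,\dots,z_j]\prod_{l<j}(z-z_l)+g[z_0,\dots,z_J,z]\prod_{l\le J}(z-z_l). \tag{4.1}$$

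Given $w=(w_1,\dots,w_h)$, list each hidden unit twice:
$$(y_0,\dots,y_{2h-1})=(w_1,w_1,w_2,w_2,\dots,w_h,w_h).$$
For each multi-index $\nu$ of total degree $|\nu|\le2h-1$, define
$$\chi_w^\nu(x)=x^\nu\,\sigma[y_0\cdot x,\dots,y_{|\nu|}\cdot x],\qquad \phi^\nu_\theta=T_\theta\chi^\nu_w. \tag{4.2}$$
There are $M$ such features, and they are smooth in $\theta$.

LEMMA 4.1. *The span of the functions $\chi_w^\nu$ contains $\sigma(w_i\cdot x)$ and the components of $x\sigma'(w_i\cdot x)$, for every $i$.*

*Proof.* For $\omega\in\mathbb R^d$, formula (4.1) gives
$$\begin{aligned}\sigma(\omega\cdot x)={}&\sum_{j=0}^{2h-1}\sigma[y_0\cdot x,\dots,y_j\cdot x]\prod_{l<j}\big((\omega-y_l)\cdot x\big)\\&+\sigma[y_0\cdot x,\dots,y_{2h-1}\cdot x,\omega\cdot x]\prod_{i=1}^h\big((\omega-w_i)\cdot x\big)^2 .\end{aligned}\tag{4.3}$$
The $j$th product in the sum is a homogeneous polynomial of degree $j$ in $x$. Hence the sum and its partial derivatives in $\omega$ lie in the span of the $\chi^\nu_w$. The last term and its gradient in $\omega$ vanish at $\omega=w_i$. □

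The main point is that these functions are independent at every $w$, however the hidden units coincide. We prove a slightly more general statement for later use.

LEMMA 4.2. *Let $g$ be analytic on $\mathbb R$ and not a polynomial, let $y_0,\dots,y_J\in W$, and let $\iota\in\{0,1\}$. Then the functions*
$$x^\nu g[y_0\cdot x,\dots,y_j\cdot x],\qquad 0\le j\le J,\quad|\nu|=j+\iota,$$
*are linearly independent on $\mathbb R^d$. If $g=\exp$, the same holds for arbitrary $y_0,\dots,y_J\in\mathbb R^d$.*

*Proof.* Suppose that $\sum_jp_j(x)\,g[y_0\cdot x,\dots,y_j\cdot x]\equiv0$, where $p_j$ is a homogeneous polynomial of degree $j+\iota$ and not all $p_j$ vanish. By decreasing $J$, we may assume that $p_J\ne0$. Take $v$ with $p_J(v)\neq0$, let $b_l=y_l\cdot v$, and define a linear functional on functions of one variable by
$$\Lambda(F)=\sum_{j=0}^Jp_j(v)\,F[b_0,\dots,b_j].$$
The $j$th divided difference of $z\mapsto g(tz)$ is $t^jg[tb_0,\dots,tb_j]$. Setting $x=tv$, we find that $\Lambda$ annihilates $z\mapsto g(tz)$ for every $t\ne0$, and hence for every $t$. Differentiating $\ell$ times at $t=0$ yields
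$$g^{(\ell)}(0)\,\Lambda(z^\ell)=0,\qquad \ell\ge0. \tag{4.4}$$

We claim that, for a suitable $v$, the functional $\Lambda$ vanishes on all polynomials. For $g=\exp$, this is (4.4). In general, let $\omega_1,\omega_2,\dots$ be the distinct vectors among the $y_l$. Since $W$ is convex and excludes the origin, none of them is zero and no two are opposite. We can therefore choose $v$ so that, in addition, the numbers $|\omega_i\cdot v|$ are nonzero and distinct.

Since $\Lambda$ is a combination of derivatives at the points $\omega_i\cdot v$, there are polynomials $S_i$ such that
$$\Lambda(z^\ell)=\sum_iS_i(\ell)\,(\omega_i\cdot v)^\ell,\qquad \ell\ge0 .$$
If some $S_i$ is nonzero, the nonzero term with the largest $|\omega_i\cdot v|$ dominates, and $\Lambda(z^\ell)\ne0$ for all large $\ell$. Then (4.4) makes $g$ a polynomial. Thus all $S_i$ vanish, which proves the claim.

On the other hand, $\Lambda\big(\prod_{l<J}(z-b_l)\big)=p_J(v)\ne0$. This is a contradiction. □

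To pass to a finite state space, we use a dimension count of the kind given by Sontag [13].

LEMMA 4.3. *Let $F:\mathbb R^\ell\times\mathbb R^d\to\mathbb R^m$ be analytic, where $\ell\ge0$. Suppose that the components of $F(w,\cdot)$ are linearly independent for every $w$ in a set $\Omega$. If $N\ge m+\ell$, then, for almost every state space, their restrictions to $\mathbb X$ are linearly independent for every $w\in\Omega$.*

*Proof.* For a unit vector $r$, let $G(w,r,x)=r\cdot F(w,x)$. If $w\in\Omega$, then $G(w,r,\cdot)$ is a nonzero analytic function. Therefore, at each of its zeros, some derivative $\partial_x^\nu G$ vanishes while $\nabla_x\partial^\nu_xG$ does not.

Consider the tuples $(w,r,x_1,\dots,x_N)$ with $w\in\Omega$ and $G(w,r,x_i)=0$ for all $i$. They are covered by the countably many sets
$$\big\{\partial_x^{\nu_i}G(w,r,x_i)=0,\ \ \nabla_x\partial_x^{\nu_i}G(w,r,x_i)\ne0,\ \ i=1,\dots,N\big\}.$$
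The $N$ equations defining such a set have independent differentials. The set is thus a manifold of dimension $\ell+(m-1)+Nd-N<Nd$, and its projection on $\mathbb R^{Nd}$ has measure zero. □

*Proof of the upper bounds in Theorem 3.2.* The components of $\nabla f_\theta$ are the functions $\sigma(w_i\cdot x)$ and the components of $a_ix\sigma'(w_i\cdot x)$. By Lemma 4.1, the features (4.2) are compatible.

If $N\ge M+hd$, Lemmas 4.2 and 4.3 show that, for almost every state space, they are linearly independent at every $\theta\in\Theta$. They have zero mean, and their Gram matrix is continuous and positive definite on a compact set. Hence they are regular, and $m^*\le M$.

For any $N$, applying $T_\theta$ to the indicator functions of the states gives an admissible family. Hence $m^*\le N$. □

**5. Minimality of the critic.** Fix an interior point $w^\circ$ of $W$, and let $\theta^\circ$ be the parameter with $a_i=1/2$ and $w_i=w^\circ$ for all $i$. For $v\in\mathbb R^d$, let
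$$g_{j,v}=T_{\theta^\circ}\big((v\cdot x)^j\sigma^{(j)}(w^\circ\cdot x)\big),$$
and let $E_J$ be the span of all $g_{j,v}$ with $j\le J$. The powers $(v\cdot x)^j$ span the homogeneous polynomials of degree $j$. Apply Lemma 4.2 with all nodes equal to $w^\circ$, and then apply Lemma 4.3, with $\ell=0$, to $\min(N,D_J)$ of the resulting functions. For almost every state space, we obtain
$$\dim E_J=\min(N,D_J). \tag{5.1}$$

The next lemma shows that each $g_{j,v}$ with $j\le 2h-1$ is a limit of combinations of scores. Let $e(0)=0$, let $e(j)=j-1$ for $1\le j\le h$, and let $e(j)=j$ for $j>h$. This function is nondecreasing, and $e(s+1)=s^*$.

LEMMA 5.1. *Fix $j\le2h-1$ and $v\in\mathbb R^d$. For small $\rho>0$, let $\theta(\rho)$ be the parameter with $a_i=1/2$ and $w_i=w^\circ+i\rho v$. There exist $b(\rho)\in\mathbb R^n$ such that*
$$|b(\rho)|\le C\rho^{-e(j)},\qquad \lim_{\rho\downarrow0}\,b(\rho)\cdot\psi_{\theta(\rho)}=g_{j,v}.$$

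*Proof.* Regard $G(t)=\sigma((w^\circ+tv)\cdot x)$ as a vector in $\mathbb R^N$. Then $g_{j,v}=T_{\theta^\circ}G^{(j)}(0)$. At $\theta(\rho)$, we have
$$G(i\rho)=\partial f_\theta/\partial a_i,\qquad G'(i\rho)=2\,v\cdot\nabla_{w_i}f_\theta .$$

Take the divided difference of $G$ at the first $j+1$ of the nodes $\rho,\rho,2\rho,2\rho,\dots,h\rho,h\rho$. It equals $\rho^{-j}$ times a fixed linear combination of the vectors $G(i\rho)$ and $\rho G'(i\rho)$, and it converges to $G^{(j)}(0)/j!$. This covers $j=0$ and $j>h$.

For $1\le j\le h$, use $G'[\rho,2\rho,\dots,j\rho]$ instead. It equals $\rho^{-(j-1)}$ times a fixed linear combination of the $G'(i\rho)$, and it converges to $G^{(j)}(0)/(j-1)!$.

In either case, multiply by the factorial and apply $T_{\theta(\rho)}$, which converges to $T_{\theta^\circ}$. □

*Proof of the rest of Theorem 3.2.* Consider a family as in part (c). By (5.1), some $g=g_{j,v}$ with $j\le2h-1$ lies outside $\Phi_{\theta^\circ}$. The function $g^\perp=g-\Pi_{\theta^\circ}g$ is nonzero and has zero mean under $\eta_{\theta^\circ}$.

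Suppose that (2.2) has a bounded solution $\bar r(\cdot)$ for some cost $c$. At $\theta=\theta(\rho)$, the residual $Q_\theta-\bar r(\theta)\cdot\hat\phi_\theta$ is orthogonal to the components of $\hat\phi_\theta$. By compatibility, it is also orthogonal to $b(\rho)\cdot\psi_\theta$. Let $\rho\downarrow0$ along a sequence on which $\bar r(\theta(\rho))$ converges to some $r$. Then $Q_{\theta^\circ}-r\cdot\hat\phi_{\theta^\circ}$ is orthogonal to both $\Phi_{\theta^\circ}$ and $g$, and consequently
$$\langle Q_{\theta^\circ},g^\perp\rangle_{\theta^\circ}=0 .$$
This is a linear condition on $c$. By (2.1), it is violated by $c=g^\perp-P_{\theta^\circ}g^\perp$, so it defines a hyperplane. This proves part (c).

An admissible family is continuous and satisfies $|\bar r(\theta)|\le\|Q_\theta\|_\theta/\kappa$ for every $c$. Part (c) therefore gives $m^*\ge\min(N,M)$, which completes parts (a) and (b). □

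**6. Bias of smaller critics.** In this section, we prove Theorem 3.3. For a family $\phi$, let
$$\Delta(\phi)=\sup_\theta\max_i\|\psi^i_\theta-\Pi_\theta\psi^i_\theta\|_\theta .$$
The $i$th component of the gradient error is $\langle\psi_\theta^i-\Pi_\theta\psi^i_\theta,Q_\theta\rangle_\theta$. As $c$ ranges over the costs bounded by $1$, the function $Q_\theta$ remains bounded. By (2.1), it also ranges over all zero-mean functions of norm at most $1/C$. Both statements hold uniformly in $\theta$. The worst-case gradient error of $\phi$ therefore lies between $\Delta(\phi)/C$ and $C\Delta(\phi)$, and it suffices to estimate $\Delta$.

**6.1. Lower bound.** By (5.1), we have $\dim E_{s+1}=D_{s+1}>m$. Fix a basis of $E_{s+1}$ consisting of functions $g_{j,v}$ with $j\le s+1$. Linear independence survives small perturbations. Hence there exists $\epsilon_0>0$ such that every subspace of dimension at most $m$ is at $\|\cdot\|_{\theta^\circ}$-distance at least $\epsilon_0$ from some member of this basis.

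Given $\phi\in\mathcal C(m,L)$, let $g$ be such a member for $\Phi_{\theta^\circ}$. Since $g$ and $\Phi_{\theta^\circ}$ are orthogonal to $\underline1$, the distance from $g$ to $\Phi_{\theta^\circ}+\mathbb R\underline1$ is also at least $\epsilon_0$.

Let $\theta=\theta(\rho)$ and $g_\rho=b(\rho)\cdot\psi_\theta$ be given by Lemma 5.1. Then
$$|g_\rho-\Pi_\theta g_\rho|\le C\rho^{-s^*}\Delta(\phi).$$
Furthermore, $\Pi_\theta g_\rho=r\cdot\hat\phi_\theta$ with $|r|\le\|g_\rho\|_\theta\le C$. Up to a constant function, $r\cdot\hat\phi_\theta$ differs from $r\cdot\hat\phi_{\theta^\circ}$ by $r\cdot(\phi_\theta-\phi_{\theta^\circ})$, whose norm is at most $CL\rho$. Thus,
$$\epsilon_0\le C_1\big(|g-g_\rho|+\rho^{-s^*}\Delta(\phi)+L\rho\big),$$
where $C_1$ does not depend on $\phi$, $L$, or $\rho$.

Take $\rho=\epsilon_0/(3C_1L)$. For large $L$, we have $C_1|g-g_\rho|\le\epsilon_0/3$ for each of the finitely many members of the basis. It follows that $\Delta(\phi)\ge L^{-s^*}/C$.

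**6.2. Upper bound.** Let $J(\theta)$ be the $N\times n$ matrix whose columns are the components of $\nabla f_\theta$. We first approximate its range locally.

LEMMA 6.1. *For almost every state space and every $z\in\Theta$, there is a smooth family $R_z(\theta)$, $\theta\in\Theta$, of orthogonal projections of $\mathbb R^N$, of rank at least $N-q_s$, such that*
$$|R_z(\theta)J(\theta)|\le C|\theta-z|^{s^*}.$$
*The constant $C$ and the Lipschitz constant of $R_z$ can be chosen independently of $z$.*

*Proof.* Let $\bar w_1,\dots,\bar w_h$ be the hidden weights of $z$.

Suppose first that $s<h$. Expand $\sigma(w_i\cdot x)$ and the components of $x\sigma'(w_i\cdot x)$ about $w_i=\bar w_i$. Their Taylor polynomials of degree $s-1$ lie in the span of the $hD_s$ functions
$$x^\nu\sigma^{(|\nu|)}(\bar w_i\cdot x),\qquad |\nu|\le s,\quad i\le h.$$
Let $R_z$ be the constant projection onto the orthogonal complement of this span. Taylor's theorem gives the bound.

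Suppose now that $s\ge h$. Let $V_w\subset\mathbb R^N$ be the span of the $D_h-1$ functions
$$x^\nu\sigma'[w_1\cdot x,\dots,w_{|\nu|}\cdot x],\qquad1\le|\nu|\le h.$$
By Lemma 4.2 (with $g=\sigma'$ and $\iota=1$) and Lemma 4.3, they are independent for all $w\in W^h$. By (4.1), the space $V_w$ contains the components of every $x\sigma'(w_i\cdot x)$.

The spaces $V_w^\perp$ form a smooth vector bundle over a box, so they have a smooth orthonormal basis. Let $O(w)$ be the matrix with these basis vectors as columns. Consider the $h$ maps $w\mapsto O(w)^\top\sigma(w_i\cdot x)$. Their Taylor coefficients at $\bar w$, of orders at most $s$, span a space of dimension at most $h\binom{hd+s}{s}$. Let $S_z$ be the orthogonal projection onto the complement of that space, and set
$$R_z(\theta)=O(w)S_zO(w)^\top.$$
This projection annihilates the components of $x\sigma'(w_i\cdot x)$. By Taylor's theorem, it maps $\sigma(w_i\cdot x)$ to a vector of norm at most $C|w-\bar w|^{s+1}$. □

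We now apply Theorem A.1 of the Appendix, with $q=q_s$ and $\epsilon=C\rho^{s^*}$. This is allowed because $q_s+n<D_{s+1}\le N$. We obtain a matrix $A(\theta)$ with $q_s+n\le m$ columns.

Apply $T_\theta$ to these columns and multiply by a sufficiently large fixed constant. The resulting features have zero mean, satisfy Definition 2.2(b) with $\kappa=1$, and have Lipschitz constant at most $C_2/\rho$, for a constant $C_2$. They also satisfy $\Delta(\phi)\le C\rho^{s^*}$. Taking $\rho=C_2/L$ completes the proof of Theorem 3.3. □

**7. The actor under an ill-conditioned critic.** In this section, we prove Theorem 3.4. The mechanism is as follows. As the output weight $a$ approaches zero, the target of the critic grows like $1/|a|$. The factor $\Gamma$ then slows the actor so much that $a$ never changes sign.

**7.1. Preliminaries.** Write $\theta=(a,w)$, and in this section let $\theta^\circ=(0,w^\circ)$. For $h=1$, the features (4.2) are
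$$\phi^*_\theta=T_\theta\big(\sigma(w\cdot x),\,x\sigma'(w\cdot x)\big).$$
By Lemmas 4.2 and 4.3, for almost every state space they are independent at $\theta^\circ$, and hence near $\theta^\circ$. Let $r^*(\theta)$ be their target, which is smooth there.

With $I_a=\operatorname{diag}(1,a,\dots,a)$, we have $\psi_\theta=I_a\phi^*_\theta$. Near $\theta^\circ$, and for $a\neq0$, the Fisher matrix $F(\theta)=\langle\psi_\theta,\psi_\theta^\top\rangle_\theta$ and the target for the features $\psi_\theta$ therefore satisfy
$$F(\theta)\succeq (a^2/C)\,I,\qquad \bar r(\theta)=F(\theta)^{-1}\nabla\bar\alpha(\theta)=I_a^{-1}r^*(\theta).$$

Because the transitions are uniform, $Q_\theta=c-\bar\alpha(\theta)\underline1$. Thus $r^*(\theta^\circ)$ is a surjective linear function of $c$, and $\partial_a\bar\alpha(\theta^\circ)$ is a nonzero linear function of $c$. For almost every $c$, we conclude that $\partial_a\bar\alpha(\theta^\circ)\ne0$ and that the last $d$ components of $r^*(\theta^\circ)$ are not all zero. Replacing $(a,\sigma)$ by $(-a,-\sigma)$ if necessary, we assume that $\partial_a\bar\alpha(\theta^\circ)>0$.

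It follows that there exist $\epsilon,\rho>0$ and $\epsilon_1\in(0,1]$, independent of $\lambda$, with the following properties. The closed ball of radius $2\rho$ about $\theta^\circ$ is interior to $\Theta$, and on this ball
$$\partial_a\bar\alpha\ge2\epsilon,\qquad |F|\,\epsilon_1\le\epsilon. \tag{7.1}$$
If, in addition, $a>0$ and $|r-\bar r(\theta)|\le1$, then
$$a/C\le\Gamma(r)\le Ca,\qquad|r\cdot\psi_\theta|\le C. \tag{7.2}$$

We number time from $k=K$ and take
$$\gamma_k=k^{-2/3},\qquad \beta_k=1/(k\ln k).$$
These step-sizes meet the requirements of Section 3. The initial condition is $\theta_K=(a_*,w^\circ)$, $r_K=\bar r(\theta_K)$, $\alpha_K=\bar\alpha(\theta_K)$, and $Z_K=0$. We will choose $a_*\in(0,\rho)$ small, and then $K$ large. Constants below may depend on $\lambda$, but not on $a_*$ or $K$.

Write $a_k$ for the output weight at time $k$, and let
$$\tilde r_k=r_k-\bar r(\theta_k),\qquad\tilde\alpha_k=\alpha_k-\bar\alpha(\theta_k).$$
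Let $\tau$ be the first time at which $|\theta_k-\theta^\circ|>\rho$ or $|\tilde r_k|>\epsilon_1$. By (7.2),
$$|\theta_{k+1}-\theta_k|\le C\beta_ka_k,\qquad k<\tau. \tag{7.3}$$
For large $K$, we have $\sum_{l=K}^{k-1}\beta_l\le\ln\ln k$ and $\ln K\ge 1/a_*$. Hence
$$a_k\ge(\ln k)^{-C},\qquad k\le\tau. \tag{7.4}$$

We write $\tilde O(s_k)$ for a quantity bounded by $(\ln k)^Cs_k$. The variables $\alpha_k$ and $Z_k$ are bounded. For $k<\tau$, we have
$$r_k=\tilde O(1),\qquad r_{k+1}-r_k=\tilde O(\gamma_k),\qquad \bar r(\theta_{k+1})-\bar r(\theta_k)=\tilde O(\beta_k).$$

**7.2. The critic.** Let $\mathcal F_k$ be the history up to time $k$. Given $\mathcal F_k$, the pair $Y_{k+1}$ has distribution $\eta_{\theta_k}$. Let $\psi_{k+1}=\psi_{\theta_k}(Y_{k+1})$ and
$$V_k=\big(c(Y_k)-\alpha_k-r_k\cdot\psi_{\theta_k}(Y_k)\big)Z_k .$$
Then $r_{k+1}-r_k=\gamma_k\big(V_k+(r_k\cdot\psi_{k+1})Z_k\big)$, and the second term has conditional mean zero. For $k<\tau$,
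$$V_{k+1}=\big(c(Y_{k+1})-\alpha_k-r_k\cdot\psi_{k+1}\big)(\lambda Z_k+\psi_{k+1})+\tilde O(\gamma_k),$$
so that
$$\mathbf E[V_{k+1}\mid\mathcal F_k]=-F(\theta_k)\tilde r_k-\lambda\tilde\alpha_kZ_k+\tilde O(\gamma_k).$$
Consequently, for $k<\tau$,
$$\begin{aligned}
\tilde\alpha_{k+1}&=(1-\gamma_k)\tilde\alpha_k+\gamma_k\xi^{(1)}_{k+1}+\tilde O(1/k),\\
\tilde r_{k+1}&=(I-\gamma_kF(\theta_k))\tilde r_k-\lambda\gamma_k\tilde\alpha_kZ_k+\gamma_k\big(\xi^{(2)}_{k+1}+V_k-V_{k+1}\big)+\tilde O(1/k).
\end{aligned}$$
Here the $\xi^{(i)}_{k+1}$ are martingale differences of size $\tilde O(1)$, which we set to zero for $k\ge\tau$.

Let $t_k^{(i)}=\sum_{l\ge k}\gamma_l\xi^{(i)}_{l+1}$. The squared bounds on the terms of this series sum to $\tilde O(k^{-1/3})$. By Azuma's inequality,
$$\mathbf P\big(|t_k^{(i)}|>k^{-1/8}\big)\le C\exp\big(-k^{1/12}/(\ln k)^C\big).$$
For large $K$, we therefore have $|t_k^{(i)}|\le k^{-1/8}$ for both $i$ and all $k\ge K$, with probability at least $1-\delta/2$. We work on this event.

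The sequence $y_k=\tilde\alpha_k+t_k^{(1)}$ satisfies
$$|y_{k+1}|\le(1-\gamma_k)|y_k|+2\gamma_kk^{-1/8},\qquad k<\tau .$$
Since $(3-\gamma_k)k^{-1/8}\le3(k+1)^{-1/8}$, induction gives $|y_k|\le3k^{-1/8}$. Hence $|\tilde\alpha_k|\le4k^{-1/8}$ for $k\le\tau$.

In turn, the sequence $z_k=\tilde r_k+t_k^{(2)}+\gamma_kV_k$ satisfies
$$|z_{k+1}|\le(1-\gamma_ka_k^2/C)|z_k|+C\gamma_kk^{-1/8},\qquad k<\tau.$$
By (7.4), the ratio $k^{-1/8}/a_k^2$ is uniformly small when $K$ is large. The inequality $|z_k|\le\epsilon_1/2$ then holds at $k=K$ and is preserved. We conclude that
$$|\tilde r_k|\le\epsilon_1,\qquad k\le\tau. \tag{7.5}$$

**7.3. The actor.** Let $\psi^a_{k+1}$ be the first component of $\psi_{k+1}$. For $k<\tau$,
$$\ln a_{k+1}\le\ln a_k-\beta_kH_{k+1},\qquad H_{k+1}=\frac{\Gamma(r_k)}{a_k}\,(r_k\cdot\psi_{k+1})\,\psi^a_{k+1}.$$
By (7.2), $H_{k+1}$ is bounded. Its conditional mean is $\Gamma(r_k)/a_k$ times the first component of $\nabla\bar\alpha(\theta_k)+F(\theta_k)\tilde r_k$. By (7.1) and (7.2), this mean is at least $1/C$.

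Since $\sum_{k\ge K}\beta_k^2$ tends to zero as $K\to\infty$, Doob's maximal inequality shows that, for large $K$ and with probability at least $1-\delta/2$,
$$a_k\le2a_*\exp\Big(-\frac1C\sum_{l=K}^{k-1}\beta_l\Big),\qquad k\le\tau .$$
On this event, (7.3) gives $\sum_{k<\tau}|\theta_{k+1}-\theta_k|\le Ca_*$. Choose $a_*$ so that $(C+1)a_*<\rho$. Together with (7.5), this rules out both ways for $\tau$ to be finite.

With probability at least $1-\delta$, the sequence $\theta_k$ thus has finite total variation and stays within $\rho$ of $\theta^\circ$. By (7.1), its limit satisfies $|\nabla\bar\alpha|\ge2\epsilon$. □

**8. Gaussian mixture actors on a continuous action space.** The same count governs a standard class of policies for continuous control, even when there is only one state. Let $\mathbb U=\mathbb R^d$, let $\mathcal N$ be the standard normal density, and let
$$\mu_\theta(u)=\sum_{i=1}^ha_i\,\mathcal N(u-w_i),\qquad a_h=1-\sum_{i<h}a_i .$$
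The means range over an arbitrary compact box $W$. The vector $(a_1,\dots,a_{h-1})$ ranges over a compact box on which all $h$ weights are positive.

Admissibility now has the meaning of [10, Assumption 4.8]. Compatibility and the inequality in Definition 2.2(b) are understood in $\mathcal L^2(\eta_\theta)$. The features are differentiable in $\theta$ for each $u$. Together with their derivatives, they are dominated by a function whose moments of every order under $\eta_\theta$ are bounded in $\theta$.

THEOREM 8.1. *The critic dimension of the Gaussian mixture actor is $M-1$.*

*Proof.* Let $S_\theta(u)=\mu_\theta(u)/\mathcal N(u)=\sum_ia_ie^{w_i\cdot u-|w_i|^2/2}$. Differentiating $\ln\mu_\theta$ shows that $\Psi_\theta+\mathbb R\underline1$ is spanned by the functions $e^{w_i\cdot u}/S_\theta$ and the components of $ue^{w_i\cdot u}/S_\theta$.

Define $\chi^\nu_w(u)$ by (4.2), with $\sigma=\exp$. By Lemma 4.2 and the identity (4.3), the $M$ functions $\chi_w^\nu/S_\theta$ form a basis of a space containing $\Psi_\theta+\mathbb R\underline1$. By (4.3), the coefficient of $\chi^0_w/S_\theta$ in the expansion of $\underline1=S_\theta/S_\theta$ is $\sum_ia_ie^{-|w_i|^2/2}>0$. We may therefore replace $\chi^0_w/S_\theta$ by $\underline1$ in this basis.

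After centering, the other $M-1$ functions are independent, and their span contains $\Psi_\theta$. They and their derivatives are bounded by $Ce^{C|u|}$. Their Gram matrix is continuous, and hence uniformly positive definite. These features are admissible.

Conversely, let $\phi$ be an admissible family of $m$ features. Fix the weights, an interior point $w^\circ$ of $W$, a vector $v$, and $j\le2h-1$. Let $\theta(\rho)$ have means $w^\circ+i\rho v$. Take the divided difference of $t\mapsto e^{(w^\circ+tv)\cdot u}$ at the first $j+1$ of the nodes $\rho,\rho,\dots,h\rho,h\rho$, and divide it by $S_{\theta(\rho)}$. The resulting function $g_\rho$ belongs to $\Psi_{\theta(\rho)}+\mathbb R\underline1$ and is bounded by $Ce^{C|u|}$. As $\rho\downarrow0$, it converges pointwise to a nonzero multiple of $(v\cdot u)^j$.

By admissibility, $g_\rho=r_\rho\cdot\phi_{\theta(\rho)}+s_\rho\underline1$ almost everywhere, with $r_\rho$ and $s_\rho$ bounded. Passing to a convergent subsequence shows that $(v\cdot u)^j$ lies in the span of $\underline1$ and the components of $\phi_{\theta(0)}$. This span therefore contains every polynomial of degree at most $2h-1$, and $m+1\ge M$. □

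**Appendix A. A result on patching subspaces.**

A partition of unity can combine locally defined features, but it does not preserve their linear independence. We show that $n$ additional features suffice to preserve it. The proof is a quantitative general position argument, in the spirit of [3].

We use the Lovász local lemma [4] in the following form. Suppose that each of finitely many events has probability at most $p$ and is independent of the collection of all but at most $D\ge1$ of the others. If $4pD\le1$, then with positive probability none of the events occurs.

THEOREM A.1. *Let $\Theta\subset\mathbb R^n$ be a compact box, let $q\ge1$, and let $m=q+n<N$. Let $J:\Theta\to\mathbb R^{N\times n}$, $0<\rho\le1$, and $\epsilon\ge0$. Suppose that, for every $z\in\Theta$, there is a smooth $L_0$-Lipschitz family $R_z(\theta)$ of orthogonal projections of rank at least $N-q$ such that*
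$$|R_z(\theta)J(\theta)|\le\epsilon\qquad\text{whenever }|\theta-z|\le\rho .$$
*Then there is a smooth map $A:\Theta\to\mathbb R^{N\times m}$ with the following properties, where $C$ depends only on $n$, $N$, and $L_0$.*

(a) *$|r|/2\le|A(\theta)r|\le C|r|$ for all $r$ and $\theta$.*

(b) *$A$ has Lipschitz constant at most $C/\rho$.*

(c) *Every column of $J(\theta)$ is within $C\epsilon$ of the range of $A(\theta)$.*

*Proof.* Let $\mathcal Z$ be a maximal $\rho/2$-separated subset of $\Theta$. The sets $\Theta_z=\{\theta\in\Theta:|\theta-z|\le\rho/2\}$, $z\in\mathcal Z$, cover $\Theta$, and every ball of radius $3\rho$ contains at most $C$ points of $\mathcal Z$. By normalizing bump functions, we obtain a smooth partition of unity $\{\zeta_z\}$ on $\Theta$ such that $\zeta_z$ is supported within $\rho$ of $z$, is at least $1/C$ on $\Theta_z$, and has gradient at most $C/\rho$.

Let $R=\sum_z\zeta_zR_z$. Then $0\preceq R\preceq I$ and $|RJ|\le\epsilon$, and $R$ has Lipschitz constant at most $C/\rho$. On $\Theta_z$ we have $R\succeq R_z/C$, so at least $N-q$ eigenvalues of $R(\theta)$ are at least $1/C$. Hence, for each $\theta$, there is a $q$-dimensional subspace $V(\theta)$ such that
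$$\operatorname{dist}(v,V(\theta))\le C|R(\theta)v|,\qquad v\in\mathbb R^N. \tag{A.1}$$

Let $H_z$, $z\in\mathcal Z$, be $m\times(N-m)$ random matrices whose entries are all independent and uniform on $[-1/N,1/N]$. In particular, $|H_z|\le1$. Define
$$B(\theta)=\Big[\,I\quad\sum_z\zeta_z(\theta)H_z\,\Big]\in\mathbb R^{m\times N}.$$
Then $|B|\le2$, and $B$ has Lipschitz constant at most $C/\rho$. For small $t>0$, let $\mathcal E_z$ be the event that $|R(\theta)v|\le t$ and $|B(\theta)v|\le t$ for some $\theta\in\Theta_z$ and some unit vector $v$.

To bound its probability, take a $t\rho$-net of $\Theta_z$. For each point $\bar\theta$ of this net, take a $t$-net of the unit sphere of $V(\bar\theta)$. This gives a deterministic set of at most $Ct^{-(n+q-1)}$ pairs $(\bar\theta,\bar v)$. By (A.1) and the Lipschitz bounds, the event $\mathcal E_z$ implies that $|B(\bar\theta)\bar v|\le C_3t$ for one of these pairs, where $C_3$ is a constant.

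Fix a pair, and write $\bar v=(v_1,v_2)$ with $v_1\in\mathbb R^m$. If $|v_2|\le1/2$, then $|B(\bar\theta)\bar v|\ge|v_1|-|v_2|>1/3$, which exceeds $C_3t$ for small $t$. Otherwise, some coordinate of $v_2$ has magnitude at least $1/(2\sqrt N)$. Condition on all random entries except those in the corresponding column of $H_z$. The vector $B(\bar\theta)\bar v$ is then uniform on a cube in $\mathbb R^m$ of side at least $1/C$. Its norm is thus at most $C_3t$ with probability at most $Ct^m$. Summing over the pairs, we obtain
$$\mathbf P(\mathcal E_z)\le Ct^{m-(n+q-1)}=Ct .$$

The event $\mathcal E_z$ is determined by the matrices $H_{\bar z}$ with $|\bar z-z|\le3\rho/2$. It is therefore independent of the collection of events $\mathcal E_{\bar z}$ with $|\bar z-z|>3\rho$. By the local lemma, for some $t>0$ depending only on $n$, $N$, and $L_0$, there is a realization for which no $\mathcal E_z$ occurs. For this realization,
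$$R^2+B^\top B\succeq t^2I\qquad\text{on }\Theta .$$

Let $S=(R^2+B^\top B)^{-1}$ and $A_0=SB^\top$. Since $I-A_0B=SR^2$, we have $|J-A_0BJ|\le C\epsilon$. Let $I_0=[\,I\ \ 0\,]^\top\in\mathbb R^{N\times m}$, so that $BI_0=I$, and define
$$A=A_0+I_0(I-BA_0).$$
The matrices $B$ and $S$ are bounded and have Lipschitz constants at most $C/\rho$, so the same is true of $A$. Moreover, $BA=I$, which gives $|Ar|\ge|r|/2$. This proves (a) and (b). Finally,
$$J-ABJ=(I-I_0B)(J-A_0BJ),$$
which proves (c). □
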